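# The price in power of covariate adjustment in randomized block experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suitable covariate adjustment never lengthens a design-based confidence interval asymptotically, yet the resulting test can be less powerful than the unadjusted test. We ask whether any design or test avoids this loss. For two-sided tests of the average treatment effect, none does: a valid procedure that never loses power also gains none on typical populations with small effects. We then determine, for every block design, the largest power that can be guaranteed against homogeneous effects when a loss of at most $\epsilon$ is tolerated elsewhere. If a positive fraction of the units lies in fine or balanced blocks, one explicit test is optimal for all effect sizes and covariate strengths. It rejects when the Lasso-adjusted statistic exceeds a raised critical value, or when the unadjusted test rejects and a covariate balance check at level $\epsilon$ is passed. In these designs, always securing the full gain from adjustment forces a worst-case loss of one half, whereas a small loss can buy most of the gain. The bounds cover all tests and all forms of rerandomization within blocks.

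## 1 Introduction

Randomized experiments allow inference on an average treatment effect to rest on the assignment mechanism alone (Neyman, 1923). Baseline covariates can sharpen this inference, through blocking or rerandomization in the design and through regression in the analysis. A central theme of the design-based literature is that this can be done safely. Lin (2013) showed that fully interacted least squares adjustment never increases the asymptotic variance. Similar guarantees followed for the Lasso (Bloniarz et al., 2016), for blocked designs (Liu and Yang, 2020) and for rerandomization (Li and Ding, 2020). Zhu, Liu and Yang (2025), hereafter ZLY, proved one for the Lasso in general block designs, where propensity scores may vary and a block may have a single treated or control unit.

These guarantees do not extend to tests. Variance estimators are conservative when treatment effects vary, and removing covariate noise enlarges their relative excess. Branson, Li and Ding (2024) discovered that rerandomization can therefore reduce power against small effects. ZLY (Remark 10) observed the same for their Lasso-adjusted test. These works compare particular procedures, as do the power discussions of Zhao and Ding (2021) and Ribeiro Junior and Branson (2025). Existing optimality results concern estimation (Armstrong, 2022; Sudijono et al., 2026) or variance bounds (Aronow et al., 2014; Harshaw et al., 2021). To our knowledge, it has not been asked whether the loss belongs to these procedures or to the testing problem itself.

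We show that it belongs to the problem, and we compute its price. First, no valid procedure, even an adaptive one, gains two-sided power on typical populations with small effects without losing power somewhere. Second, we find the exact trade-off between gain and worst-case loss, over all tests and all assignment mechanisms with given treated counts. The block structure enters through a single number. Third, for designs with fine or balanced blocks, we give an optimal test that needs only the two estimates and two standard errors reported by ZLY. When covariates halve the variance, a loss of one percentage point buys about 70% of the gain at a conventional effect size.

The proofs use the classical fact that the data carry no information on the coupling of the potential outcomes (see Ding et al., 2017). They also use weak compactness of tests and the Neyman–Pearson lemma (Lehmann and Romano, 2005). Optimizing one criterion under a cap on the worst-case value of another goes back to Hodges and Lehmann (1952). Our main new tool is a family of finite populations that reduces every procedure to a test about one normal observation.

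Section 2 sets up the problem, and Section 3 states the results. Section 4 gives numerical values, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Framework and notation

Section 2.1 recalls the estimators of ZLY, Section 2.2 describes the populations considered, and Section 2.3 defines our criteria.

### 2.1 Randomized block experiments and Lasso adjustment

There are $n$ units. Block $m$ has $n_m$ of them, with $n_{m1}\ge1$ treated and $n_{m0}\ge1$ controls. Put $\pi_m=n_m/n$, $e_{mz}=n_{mz}/n_m$ and $e_m=e_{m1}$. A block is *fine* if $\min(n_{m0},n_{m1})=1$ and *coarse* otherwise. Stratified randomization draws the treatment indicators $Z_i$ uniformly subject to these counts.

A *population* is a fixed array $Y=\{Y_i(1),Y_i(0)\}_{i\le n}$. The effects $\tau_i=Y_i(1)-Y_i(0)$ have block means $\tau_m$ and overall mean $\tau$. The covariates $x_i\in\mathbb R^p$ are fixed and centered within blocks. We write $S_m(\cdot,\cdot)$ and $S_m^2(\cdot)$ for within-block covariances and variances with divisor $n_m-1$, and $s^2_{mz}(\cdot)$ for sample variances in arm $z$. The constant $C$ may change between appearances.

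For an observed variable $A$, let $\hat\tau_m(A)$ be its difference in means in block $m$, and let $\hat\tau(A)=\sum_m\pi_m\hat\tau_m(A)$. The unadjusted estimator is $\hat\tau_{\rm unadj}=\hat\tau(Y^{\rm obs})$. Its variance times $n$ is
$$
\sigma^2_{\rm unadj}=\sigma^2(Y)=\sum_m\pi_m\frac{S_m^2\{(1-e_m)Y(1)+e_mY(0)\}}{e_m(1-e_m)} .
$$

For a set $\mathcal S$ of $s\ge1$ relevant covariates, define
$$
V=\sum_m\frac{\pi_mS_m^2(x)}{e_m(1-e_m)},\qquad D(z)=\sum_m\frac{\pi_mS_m\{x,Y(z)\}}{e_{mz}},\qquad \gamma(z)_{\mathcal S}=V_{\mathcal{SS}}^{-1}D(z)_{\mathcal S},
$$
with $\gamma(z)$ zero off $\mathcal S$. Let $\gamma=\gamma(0)+\gamma(1)$, $Y_i^*(z)=Y_i(z)-x_i^\top\gamma$ and $\sigma^2_{\rm lasso}=\sigma^2(Y^*)$.

ZLY estimate $\gamma(z)$ by a Lasso in arm $z$, with an intercept and penalty $\lambda_z$. It regresses $\{w_i(1-e_{mz})\}^{1/2}Y_i^{\rm obs}$ on $\{w_i/(1-e_{mz})\}^{1/2}x_i$, where $w_i=n_m/\{(n_m-1)e_{mz}^2\}$. Let $\hat\gamma$ be the sum of the two estimates. Then $\hat Y_i^*=Y_i^{\rm obs}-x_i^\top\hat\gamma$ and $\hat\tau_{\rm lasso}=\hat\tau(\hat Y^*)$.

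Their variance estimators build on Pashley and Miratrix (2021). Let $n_f$ count the units in fine blocks, and let a subscript $f$ denote a size-weighted average over these blocks. Put $\omega_m=n_m^2/(n_f-2n_m)$, $a_m=n_f^2\omega_m/\{n(n_f+\sum_{l\text{ fine}}\omega_l)\}$ and
$$
\hat\sigma^2(A)=\sum_{m\text{ coarse}}\pi_m\Big\{\frac{s^2_{m1}(A)}{e_m}+\frac{s^2_{m0}(A)}{1-e_m}\Big\}+\sum_{m\text{ fine}}a_m\{\hat\tau_m(A)-\hat\tau_f(A)\}^2 .
$$
Then $\hat\sigma^2_{\rm unadj}=\hat\sigma^2(Y^{\rm obs})$ and $\hat\sigma^2_{\rm lasso}=n\hat\sigma^2(\hat Y^*)/(n-\|\hat\gamma\|_0)$.

### 2.2 Regular populations

We fix a sequence of blocks and covariates and assume the following condition throughout.

**Condition 1.** There are constants $c_0>0$ and $\nu>1$ such that:

- $c_0\le e_m\le1-c_0$ for every block, and $n_f>2n_m$ for every fine block;
- $\max_jn^{-1}\sum_ix_{ij}^4$ and the largest eigenvalue of $V$ are bounded;
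- $\|t_{\mathcal S}\|_1\le Cs\|Vt\|_\infty$ whenever $\|t_{\mathcal S^c}\|_1\le\nu\|t_{\mathcal S}\|_1$;
- $p\to\infty$, $\sqrt{(\log p)/n}=o(\lambda_z)$ and $s\lambda_z\sqrt{\log p}\to0$.

A sequence of populations, indexed by any infinite set of values of $n$, is *regular* if it satisfies the next condition.

**Condition 2.** For $z=0,1$:

(i) $n^{-1}\sum_i[Y_i(z)^4+\{x_i^\top\gamma(z)\}^4]$ is bounded, and $\|D(z)-V\gamma(z)\|_\infty=o(\lambda_0\wedge\lambda_1)$;

(ii) $\sigma^2_{\rm lasso}$, $\sum_m\pi_mS_m^2\{Y(z)\}$ and $\sum_m\pi_mS_m^2\{Y^*(z)\}$ are bounded away from zero.

The maximum over $z$ of the norm in (i) is the quantity $\delta_n$ of ZLY. Their conditions for stratified randomization therefore hold along subsequences on which the bounded moments converge. We use their results in the following form.

**Proposition 1** (ZLY, Propositions S2–S4 with their proofs, and Lemma S6). *Along a regular sequence, under stratified randomization, $\|\hat\gamma-\gamma\|_1=o_p(1)$ and $\sqrt n\,\hat\tau(x)^\top(\hat\gamma-\gamma)=o_p(1)$. For $\bullet\in\{\rm unadj,lasso\}$, we have $\hat\sigma_\bullet^2=\sigma_\bullet^2+\Delta_n+o_p(1)$, where*
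$$
\Delta_n=\sum_{m\text{ coarse}}\pi_mS_m^2\{Y(1)-Y(0)\}+\sum_{m\text{ fine}}a_m(\tau_m-\tau_f)^2 .
$$

Fine blocks have at most $1/c_0$ units, so $a_m\le C/n$. Hence $\Delta_n$ is bounded, and $\Delta_n\le C\max_i\tau_i^2$. Put $\bar\sigma_n^2=\sigma^2_{\rm lasso}+\Delta_n$ and
$$
h_n=\frac{\sqrt n\,\tau}{\bar\sigma_n},\qquad v_n=\frac{\sigma^2_{\rm lasso}}{\bar\sigma_n^2},\qquad r_n^2=\frac{\sigma^2_{\rm unadj}-\sigma^2_{\rm lasso}}{\bar\sigma_n^2}.
$$
These measure the effect size, the sharpness of the variance estimator and the strength of the covariates. Along subsequences they converge to *parameters* $(h,v,r)\in[-\infty,\infty]\times(0,1]\times[0,\infty)$. Define
$$
T_n=\frac{\sqrt n\,\hat\tau_{\rm lasso}}{\hat\sigma_{\rm lasso}},\qquad U_n=\frac{\sqrt n\,\hat\tau_{\rm unadj}}{\hat\sigma_{\rm lasso}},\qquad \hat r=\Big(\frac{\hat\sigma^2_{\rm unadj}}{\hat\sigma^2_{\rm lasso}}-1\Big)_+^{1/2}.
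$$

By the definition of $\gamma$, the statistics $\hat\tau(Y^{*\rm obs})$ and $\hat\tau(x^\top\gamma)$ are uncorrelated. They are jointly asymptotically normal by the central limit theorem for stratified sampling (Bickel and Freedman, 1984), whose Lindeberg condition follows from the bounded fourth moments. Thus, for finite $h$,
$$
(T_n,U_n,\hat r)\xrightarrow{d}(T,\;T+rW,\;r),\qquad T\sim N(h,v),\quad W\sim N(0,1)\text{ independent}.\tag{1}
$$
If $h=\pm\infty$, both $T_n$ and $U_n$ tend to $h$ in probability.

### 2.3 Validity, loss and guaranteed power

We test $\tau=0$ at level $\alpha\in(0,0.3]$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function, and let $\bar\Phi(q)=\alpha/2$. For a function $f$, write $P_vf(h)=Ef(h+\sqrt v\,W)$.

The *unadjusted test* uses stratified randomization and rejects when $\sqrt n|\hat\tau_{\rm unadj}|>q\hat\sigma_{\rm unadj}$. The *Lasso test* rejects when $|T_n|>q$. By (1), the limiting power of the unadjusted test is $P_vf_r(h)$, where
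$$
f_r(t)=\bar\Phi\Big(\frac{q\sqrt{1+r^2}-t}{r}\Big)+\bar\Phi\Big(\frac{q\sqrt{1+r^2}+t}{r}\Big),\qquad f_0(t)=I(|t|>q).
$$
For $r>0$, the function $f_r$ is strictly increasing in $|t|$, and $P_1f_r(0)=\alpha$.

A *procedure* is a design together with a possibly randomized test. Let $\Pi_n$ be its rejection probability as a function of the population, and let $\Pi_n^0$ be that of the unadjusted test.

- The procedure is *valid* if $\limsup\Pi_n\le\alpha$ along every regular sequence with $\tau=0$.
- Its *loss* is the supremum of $\limsup(\Pi_n^0-\Pi_n)_+$ over regular sequences with $\tau\ne0$.
- Its *guaranteed power* $G(h,r)$ is the infimum of $\liminf\Pi_n$ over $\mathcal H(h,r)$.

Here $\mathcal H(h,r)$ is the class of regular sequences with $\max_i|\tau_i|\to0$, $|h_n|\to h$ and $r_n\to r$. These are the local alternatives with asymptotically homogeneous effects, for which $v=1$.

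Distributions $Q_n$ on populations are *concentrated* on a class of sequences if there are sets $\mathcal P_n$ with $Q_n(\mathcal P_n)\to1$ such that every selection from these sets lies in the class. A limiting bound that holds along all such sequences holds uniformly over $\mathcal P_n$, as one sees by selecting nearly extreme populations. Bounds on rejection probabilities can therefore be integrated against $Q_n$.

## 3 Gain and loss of power

Section 3.1 proves that a loss is unavoidable. Section 3.2 introduces a test with controlled loss, and Section 3.3 gives the exact trade-off.

### 3.1 No gain without loss

Call a vector $\mu$ a *signal* if the population $Y_i(1)=Y_i(0)=\mu_i$ satisfies Condition 2(i).

**Theorem 1.** *Let $F_1,\dots,F_n$ be uniformly sub-Gaussian distributions, with variances bounded away from zero and means forming a signal. Let $Q_n$ be a distribution on populations with independent units. Suppose that, for each $z$, the law of $\{Y_i(z)\}_{i\le n}$ is contiguous to $\bigotimes_iF_i$. Then every valid procedure with zero loss, under any design including an adaptive one, satisfies*
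$$
E_{Q_n}(\Pi_n-\Pi_n^0)\to0 .
$$
*If $Q_n$ is concentrated on regular sequences with $\tau\neq0$, then $\Pi_n-\Pi_n^0\to0$ in $Q_n$-probability.*

The theorem covers constant effects of order $n^{-1/2}$ in smooth location families, and binary outcomes with risk differences of that order. The potential outcomes of a unit may be coupled arbitrarily. The conclusion holds even if the procedure is told the signal.

**Remark 1** (Sharper variance estimators). Covariates and marginal distributions can reveal some effect heterogeneity and thereby reduce conservativeness (Aronow et al., 2014; Fogarty, 2018; Ding et al., 2019). Tests built on such estimators are among the procedures of Theorem 1. They can help when the two arms differ visibly, but they do not remove the obstruction.

### 3.2 A balance-screened test

Fix a tolerated loss $\epsilon\in(0,1)$. For $r>0$, define
$$
\psi_{\epsilon,r}(t)=\begin{cases}1,&|t|>c,\\ \{f_r(t)-\epsilon\}_+,&|t|\le c,\end{cases}\tag{2}
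$$
where $c=c_\epsilon(r)$ solves $P_1\psi_{\epsilon,r}(0)=\alpha$. The left side is continuous and strictly decreasing in $c$. It is at least $\alpha$ at $c=q$ and less than $\alpha$ at $c=\infty$. Hence the solution is unique and lies in $[q,\infty)$. Put $c_\epsilon(0)=q$ and $\psi_{\epsilon,0}=f_0$.

**Algorithm 1** (Balance-screened test under stratified randomization).

1. Compute $T_n$, $U_n$ and $\hat r$.
2. Compute $p_{\rm bal}=\bar\Phi\{(|U_n|-T_n)/\hat r\}+\bar\Phi\{(|U_n|+T_n)/\hat r\}$, with $p_{\rm bal}=0$ if $\hat r=0$.
3. Reject if $|T_n|>c_\epsilon(\hat r)$, or if the unadjusted test rejects and $p_{\rm bal}>\epsilon$.

The difference $U_n-T_n$ is the imbalance in the fitted score $x_i^\top\hat\gamma$. Thus $p_{\rm bal}$ estimates the chance that a fresh draw of this imbalance would make the unadjusted statistic at least as extreme. The test discards the unadjusted rejections most clearly due to imbalance, and spends the level so saved on the adjusted statistic.

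**Theorem 2.** *Along a regular sequence with parameters $(h,v,r)$ and finite $h$, the power of the balance-screened test tends to $P_v\psi_{\epsilon,r}(h)$. The test is valid, has loss at most $\epsilon$, and has guaranteed power $P_1\psi_{\epsilon,r}(h)$.*

**Remark 2** (Preliminary balance tests). Choosing between adjusted and unadjusted analyses by a balance test (Permutt, 1990) can be inefficient and anticonservative (Zhao and Ding, 2023). Algorithm 1 uses the balance check differently and recalibrates the critical value. The level of the check is then a bound on the loss of power.

### 3.3 The exact trade-off

Put $\kappa_m=0$ for a fine block and $\kappa_m=(1-2e_m)^2$ for a coarse block. Define
$$
v_*=\inf\Big\{v\ge0:\ \limsup_n\sum_m\pi_mI(\kappa_m\le v)>0\Big\}<1 .
$$
Thus $v_*=0$ whenever a positive fraction of the units lies in fine blocks or in blocks with $e_m=1/2$. For complete randomization with treated fraction tending to $e$, we have $v_*=(1-2e)^2$.

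We also require that the covariates can be predictive.

**Condition 3.** There is a vector $\beta$ supported on $\mathcal S$, with $\beta^\top V\beta=1$, such that $\mu_i=x_i^\top\beta$ is a signal.

With equal propensity scores, this only asks that $n^{-1}\sum_i\mu_i^4$ be bounded.

Let $B_\epsilon(h,r)$ be the supremum of $P_1\psi(h)$ over even measurable functions $\psi:\mathbb R\to[0,1]$ such that
$$
P_v\psi(0)\le\alpha,\qquad P_v\psi\ge P_vf_r-\epsilon\ \text{ on }\mathbb R,\qquad\text{for all }v\in(v_*,1].\tag{3}
$$
A *blocked procedure* draws the assignment, before seeing outcomes, from any distribution that treats $n_{m1}$ units in each block $m$. This includes stratified rerandomization with any balance criterion.

**Theorem 3.** *Suppose that Condition 3 holds. Let $h,r\in(0,\infty)$ and $\epsilon\in[0,1)$. The supremum of $G(h,r)$ over valid blocked procedures with loss at most $\epsilon$ equals $B_\epsilon(h,r)$. Moreover:*

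*(a) $B_0(h,r)=P_1f_r(h)$, the power of the unadjusted test.*

*(b) If $v_*=0$ and $\epsilon>0$, then $B_\epsilon(h,r)=P_1\psi_{\epsilon,r}(h)$. The balance-screened test attains this bound simultaneously for all $h$ and $r$.*

The supremum is approached under plain stratified randomization, so rerandomization does not improve the trade-off. The next two results describe its ends.

**Corollary 1** (Price of the full gain). *Suppose that Condition 3 holds and $v_*=0$. Consider a valid blocked procedure whose guaranteed power at some $(h,r)\in(0,\infty)^2$ is at least that of the Lasso test. Its loss is at least*
$$
f_r(q)=\bar\Phi(qa)+\bar\Phi(q/a),\qquad a=(\sqrt{1+r^2}-1)/r .
$$
*This bound increases from $\alpha$ to $1/2$ as $r$ decreases from $\infty$ to $0$. The loss of the Lasso test is exactly $1/2$.*

**Proposition 2** (Value of a small loss). *Fix $h,r>0$ and put $R^2=r^2/(1+r^2)$. As $\epsilon\to0$,*
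$$
P_1\psi_{\epsilon,r}(h)-P_1f_r(h)=\epsilon\exp\Big[\{Rh+o(1)\}\sqrt{2\log(1/\epsilon)}\Big].
$$

The gain vanishes with the loss, but their ratio diverges.

**Remark 3** (Limited heterogeneity). Suppose that validity and loss are assessed only on sequences with $\liminf v_n\ge\underline v$, for a known $\underline v<1$. Theorem 3 then holds with $\max(v_*,\underline v)$ in place of $v_*$. In particular, part (a) survives however little heterogeneity is allowed.

One-sided tests behave differently at zero loss. For the hypothesis $\tau\le0$, require validity when $\tau\le0$. Measure the loss when $\tau>0$, against the one-sided unadjusted test, and compute guaranteed power over $h_n\to h$. Let $\bar\Phi(q')=\alpha$ and $f_r^+(t)=\bar\Phi\{(q'\sqrt{1+r^2}-t)/r\}$.

**Proposition 3** (One-sided tests).

*(a) The test that rejects when $\sqrt n|\hat\tau_{\rm unadj}|>q'\hat\sigma_{\rm unadj}$ and $\hat\tau_{\rm lasso}>0$ is valid and has zero loss. Its limiting power strictly exceeds that of the unadjusted test whenever $0<h<\infty$ and $r>0$.*

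*(b) Suppose that Condition 3 holds, $v_*=0$ and $\alpha\le\epsilon<1$. Replace $f_r$ by $f_r^+$ and $|t|$ by $t$ in (2). In Algorithm 1, use $T_n>c_\epsilon(\hat r)$ and $p_{\rm bal}=\bar\Phi\{(U_n-T_n)/\hat r\}$, with $c_\epsilon(0)=q'$. The resulting test is valid and has loss at most $\epsilon$. It maximizes $G(h,r)$ among such blocked procedures for all $h,r>0$.*

Part (b) shows that the trade-off is not an artifact of counting rejections in the wrong direction as power.

## 4 Numerical illustration

The numbers in this section are evaluations of the limiting formulas, not simulations. Take $\alpha=0.05$ and $r=1$, so that adjustment halves the variance. Take $h=2.8$, at which the Lasso test has power $0.80$.

**Table 1.** Optimal guaranteed power when $v_*=0$.

| Tolerated loss $\epsilon$ | 0 | 0.001 | 0.01 | 0.05 | 0.21 |
|---|---|---|---|---|---|
| Critical value $c_\epsilon(1)$ | $\infty$ | 2.96 | 2.39 | 2.08 | 1.96 |
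| Guaranteed power | 0.51 | 0.60 | 0.72 | 0.78 | 0.80 |

The first numerical column is the unadjusted test, and the last is the Lasso test. The final two points of power raise the worst-case loss from 5 points to 21.

In the matched study of fish consumption analyzed by ZLY, all blocks are fine. The reported intervals have lengths $0.382$ and $0.351$, giving $\hat r\approx0.43$. At this value of $r$, the Lasso test gains at most $0.07$ in power against homogeneous effects. By Corollary 1, any valid blocked procedure that secures the whole gain has loss at least $0.34$.

## 5 Discussion

Adjustment can be harmless for variance and interval length, but not for two-sided power. In the limit (1), the unadjusted test is a randomized test based on the adjusted statistic, with covariate imbalance as the source of randomization. This randomization gives it power where the adjusted statistic concentrates just inside the critical value. The data cannot rule out such populations, so that power must either be retained or knowingly given up.

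Our results are asymptotic and use deterministic Lasso penalties. When $v_*>0$, the optimum is the value of the linear program (3), for which we have no closed form. The exact one-sided trade-off for $\epsilon<\alpha$ is not determined here. The corresponding questions for multiple treatments also remain open.

## Supplementary Material

### A Some preliminary results

#### A.1 Random populations are regular

**Lemma S1.** *Let $Y_i(z)=\mu_i+\xi_i(z)+b_i(z)$, where:*

- *$\mu$ is a signal;*
- *the $\xi_i(z)$ are centered, uniformly sub-Gaussian, and independent across units, except possibly within a fine block;*
- *the random variables $b_i(z)$ are constant in $i$ within blocks, and $\max_{i,z}|b_i(z)|=o_p(1)$.*

*Write $\sigma_\bullet^2[\mu]$ for the variances of the noiseless population. Then*
$$
\sigma_\bullet^2=\sigma_\bullet^2[\mu]+E\sigma^2(\xi)+o_p(1),\qquad\bullet\in\{\rm unadj,lasso\}.
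$$
*If $E\sigma^2(\xi)$ and $E\sum_m\pi_mS_m^2\{\xi(z)\}$, $z=0,1$, are bounded away from zero, the law of $Y$ is concentrated on regular sequences.*

*Proof.* The quantities $D(z)$ and $\gamma(z)$ are linear in $Y$ and unaffected by $b$. The contribution of the noise to $D(z)$ is
$$
D_\xi(z)=n^{-1}\sum_ik_ix_i\xi_i(z),
$$
with bounded weights $k_i$. Fine blocks have bounded size, and $V\succeq n^{-1}\sum_ix_ix_i^\top$. Hence $t^\top D_\xi(z)$ is sub-Gaussian with variance proxy $Ct^\top Vt/n$ for every fixed $t$.

First take $t$ supported on $\mathcal S$, with $t_{\mathcal S}=V_{\mathcal{SS}}^{-1}x_{i\mathcal S}$. The proxy is $Cl_i$, where $l_i=x_{i\mathcal S}^\top V_{\mathcal{SS}}^{-1}x_{i\mathcal S}/n$ satisfies $l_i\le1$ and $\sum_il_i\le s$. Therefore
$$
E\,n^{-1}\sum_i\{x_i^\top\gamma_\xi(z)\}^4\le Cs/n\to0.\tag{S1}
$$
Next take $t$ to be the $j$th coordinate vector minus $V_{\mathcal{SS}}^{-1}V_{\mathcal Sj}$, padded with zeros. Then $t^\top Vt\le V_{jj}\le C$. A union bound gives
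$$
\|D_\xi(z)-V\gamma_\xi(z)\|_\infty=O_p\{\sqrt{(\log p)/n}\}=o_p(\lambda_0\wedge\lambda_1).
$$
Chebyshev's inequality bounds $n^{-1}\sum_i\xi_i(z)^4$ by a constant with probability tending to one. Condition 2(i) now follows from the triangle inequality.

By (S1), $Y^*$ equals $\mu^*+\xi+b$ up to an array with mean square $o_p(1)$, where $\mu^*$ is the residual of the noiseless population. Hence $\sigma^2_{\rm unadj}$ and each quantity in Condition 2(ii) has the form
$$
n^{-1}(y+\xi)^\top A(y+\xi)+o_p(1).
$$
Here $y$ is fixed with $\|y\|_2^2=O(n)$, and $A$ is positive semidefinite with bounded operator norm. The noise consists of independent groups of bounded size with bounded fourth moments. The displayed form therefore has variance $O(1/n)$. Its mean is $n^{-1}y^\top Ay+n^{-1}E\xi^\top A\xi$, which proves the remaining claims. $\square$

#### A.2 Reduction to one normal observation

**Lemma S2.** *Suppose that Condition 3 holds, and fix $r>0$ and $v_0\in(v_*,1)$. Along a subsequence, there are distributions $Q_{h,v}$ on populations, for $h\in\mathbb R$ and $v\in[v_0,1]$, with the following properties.*

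*(i) For every blocked procedure, there are measurable functions $\psi_n:\mathbb R\to[0,1]$ such that, for each $(h,v)$,*
$$
E_{Q_{h,v}}\Pi_n=P_v\psi_n(h)+o(1).
$$

*(ii) Under $Q_{h,v}$, we have $\sqrt n\,\tau=h$. The distribution is concentrated on regular sequences with parameters $(h,v,r)$, and on $\mathcal H(|h|,r)$ if $v=1$.*

*Proof.* **Step 1 (Construction).** Let $J$ be the set of units in blocks with $\kappa_m\le v_0$. Pass to a subsequence on which $|J|/n$ is bounded away from zero. Define $\varsigma$ by
$$
\varsigma^2\sum_{m:\,\kappa_m\le v_0}\frac{\pi_m}{e_m(1-e_m)}=1 .
$$
Then $\varsigma$ is bounded above and away from zero. The arrays $\zeta,\xi,u,d$ below are set to zero outside $J$. Let $g_i,g_i',g_{[m]},g_0$ be independent standard normal variables.

In a coarse block, put $\zeta_i(0)=g_i$ and $\zeta_i(1)=-g_i$. In a fine block with one treated unit, put
$$
\zeta_i(0)=g_i,\qquad\zeta_i(1)=-o_mg_i+\sqrt{1-o_m^2}\,g_{[m]},\qquad o_m=\frac{e_m}{1-e_m}\le1 .
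$$
In the other fine blocks, exchange the roles of the arms.

For every assignment with the prescribed counts, the revealed values $\zeta_i(Z_i)$, $i\in J$, are independent standard normal. In a fine block this holds because $g_{[m]}$ enters only one revealed value. Moreover, $(1-e_m)\zeta_i(1)+e_m\zeta_i(0)$ is constant within a fine block. There the difference in means of $\zeta$ equals its average effect under every assignment.

Let $\theta_m=(1-v)/(1-\kappa_m)\in[0,1]$, and define
$$
\xi_i(z)=\sqrt{1-\theta_m}\,g_i'+\sqrt{\theta_m}\,\zeta_i(z),\qquad H=\frac{\varsigma}{\sqrt n}\sum_i\{\xi_i(1)-\xi_i(0)\},
$$
$$
u_i(z)=\frac{\varsigma(z-e_m)}{\sqrt n\,e_m(1-e_m)},\qquad d_i=\frac{\varsigma(e_m-1/2)}{\sqrt n\,e_m(1-e_m)}\,I(m\text{ coarse}).
$$
With $\mu$ from Condition 3, let $Q_{h,v}$ be the law of
$$
Y_i(z)=r\mu_i+\varsigma\Big[\xi_i(z)+n^{1/4}g_0d_i+(h-H)\{u_i(z)+d_i\}\Big].
$$
Since $\varsigma n^{-1/2}\sum_i\{u_i(1)-u_i(0)\}=1$, we have $\sqrt n\,\tau=H+(h-H)=h$.

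**Step 2 (Law of the data).** Fix an assignment. Write $u=\{u_i(Z_i)\}_{i\in J}$ and $\xi^{\rm obs}=\{\xi_i(Z_i)\}_{i\in J}$. Then $\xi^{\rm obs}\sim N(0,I)$, $\|u\|_2=1$ and $u^\top d=0$. In each block of $J$,
$$
\frac{\varsigma}{\sqrt n}\sum_i\{\zeta_i(1)-\zeta_i(0)\}=(1-\kappa_m)\sum_i(u_i+d_i)\zeta_i(Z_i),\qquad(1-\kappa_m)\sum_i(u_i+d_i)^2=\sum_iu_i^2 .
$$
For a fine block, the first identity is the property noted in Step 1, and the second is trivial. For a coarse block, both follow from $1-\kappa_m=4e_m(1-e_m)$ and
$$
(1-\kappa_m)(u_i+d_i)=2\varsigma(2Z_i-1)/\sqrt n .
$$
Because $\theta_m(1-\kappa_m)=1-v$, we obtain
$$
\operatorname{cov}(\xi^{\rm obs},H)=(1-v)(u+d),\qquad\operatorname{var}(H)=1-v.\tag{S2}
$$

Outcomes outside $J$ are nonrandom. The observed outcomes are therefore equivalent to
$$
X=\xi^{\rm obs}+n^{1/4}g_0d+(h-H)(u+d).
$$
Let $X^\perp$ be the projection of $X$ on the orthogonal complement of $u$ and $d$. By (S2), it is standard normal on that subspace and independent of $(u^\top X,d^\top X)$. Also by (S2),
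$$
T=u^\top X=h+u^\top\xi^{\rm obs}-H\sim N(h,v).
$$

If $d\ne0$, put
$$
\varrho=\frac{\|d\|_2}{(1+\sqrt n\|d\|_2^2)^{1/2}}\le n^{-1/4},\qquad A=\frac{\varrho\,d^\top X}{\|d\|_2^2}.
$$
Then $A$ has mean $h\varrho$, variance $1-(1-v)\varrho^2$ and covariance $-(1-v)\varrho$ with $T$. Hence the law of $(T,A)$ converges in total variation to $N(h,v)\otimes N(0,1)$, at a rate that does not depend on the assignment. If $d=0$, omit $A$.

Define $\psi_n(t)$ as the rejection probability in the following experiment. Draw the assignment from the design, set $T=t$, and draw $A$ and $X^\perp$ as independent standard normals. This definition does not involve $(h,v)$, so (i) follows.

**Step 3 (Parameters).** Apply Lemma S1 with signal $r\mu$ and noise $\varsigma\xi$. The remaining terms are constant within blocks and arms, and are $O_p(n^{-1/4})$. The noiseless population has $\gamma=r\beta$, so its two variances are $\sigma^2_{\rm lasso}=0$ and $\sigma^2_{\rm unadj}=r^2$. By (S2),
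$$
E\sigma^2(\varsigma\xi)=E(u^\top\xi^{\rm obs}-H)^2=v .
$$
In each block of $J$, we also have $ES_m^2\{\xi(z)\}\ge c_0^2$. Thus $Q_{h,v}$ is concentrated on regular sequences with $\sigma^2_{\rm lasso}\to v$ and $\sigma^2_{\rm unadj}\to v+r^2$.

It remains to show that $\bar\sigma_n^2\to1$. For $v=1$, this holds because $\max_i|\tau_i|=O(n^{-1/2})$. For general $v$, fix $\eta>0$ and apply (i) to the test $I(|\hat\sigma^2_{\rm lasso}-1|>\eta)$ under stratified randomization. Proposition 1 under $Q_{0,1}$ gives $P_1\psi_n(0)\to0$. Since $N(h,v)$ is absolutely continuous with respect to $N(0,1)$, also $P_v\psi_n(h)\to0$. So $\hat\sigma^2_{\rm lasso}\to1$ in probability under $Q_{h,v}$. Proposition 1 then gives $\bar\sigma_n^2\to1$ in probability. $\square$

### B Proofs of the main results

#### B.1 Proof of Theorem 1

Put $\Gamma_n=\Pi_n-\Pi_n^0$. Suppose that the units are independent. Any experiment, adaptive or not, reveals at most one potential outcome per unit. The law of its data therefore depends only on the marginal laws of the $Y_i(z)$, and so does $E\Gamma_n$.

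Let $Q^=$ draw $Y_i(1)=Y_i(0)$ from $F_i$. Let $Q^\perp$ draw the two outcomes independently from $F_i$. By Lemma S1, both are concentrated on regular sequences.

Under $Q^=$, all effects vanish, so $\Pi_n^0\to\alpha$ by (1). Validity gives
$$
\limsup E_{Q^\perp}\Gamma_n=\limsup E_{Q^=}\Gamma_n\le0 .
$$
Under $Q^\perp$, Lyapunov's theorem gives $Q^\perp(\tau=0)\to0$. Zero loss then gives $E_{Q^\perp}(-\Gamma_n)_+\to0$. Together these imply $E_{Q^\perp}|\Gamma_n|\to0$.

Let $Q_n^\perp$ have the marginals of $Q_n$, with all $2n$ outcomes independent. Products of contiguous sequences are contiguous, so $Q_n^\perp$ is contiguous to $Q^\perp$. Since $\Gamma_n$ is bounded,
$$
E_{Q_n}\Gamma_n=E_{Q_n^\perp}\Gamma_n\to0 .
$$
Under the additional assumption, zero loss gives $E_{Q_n}(-\Gamma_n)_+\to0$. Hence $E_{Q_n}|\Gamma_n|\to0$. $\square$

#### B.2 Proof of Theorem 2

The size in (2) is jointly continuous in $(c,r)$ and strictly decreasing in $c$. Hence $c_\epsilon$ is continuous on $(0,\infty)$. For fixed $c>q$, the size tends to $(1-\epsilon)\alpha+2\epsilon\bar\Phi(c)<\alpha$ as $r\to0$. So $c_\epsilon$ is also continuous at zero.

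Let $r>0$ and let $h$ be finite. In the limit (1), given $T$, the variable $p_{\rm bal}$ is the survival function of $|T+rW|$ evaluated at its realized value. It is therefore uniform. The unadjusted test rejects exactly when $p_{\rm bal}<f_r(T)$. Thus the conditional rejection probability of Algorithm 1 is $\psi_{\epsilon,r}(T)$. The boundary of the rejection region has limiting probability zero, so the power tends to $P_v\psi_{\epsilon,r}(h)$.

If $r=0$, then $U_n-T_n\to0$ and $c_\epsilon(\hat r)\to q$ in probability. Algorithm 1 and the unadjusted test then agree with the Lasso test with probability tending to one. If $|h|=\infty$, the power tends to one.

Since $\psi_{\epsilon,r}$ is nondecreasing in $|t|$ and $v\le1$,
$$
P_v\psi_{\epsilon,r}(0)\le P_1\psi_{\epsilon,r}(0)=\alpha .
$$
Also, $\psi_{\epsilon,r}\ge f_r-\epsilon$ pointwise. Passing to subsequences with convergent parameters proves validity and the bound on the loss. Setting $v=1$ gives the guaranteed power. $\square$

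#### B.3 Proof of Theorem 3

**Step 1 (Upper bound).** Take a valid blocked procedure with loss at most $\epsilon$. Fix $v_0\in(v_*,1)$ and apply Lemma S2. Along a further subsequence, $\psi_n$ has a weak-* limit $\psi$ in $L^\infty(\mathbb R)$, with values in $[0,1]$. For all $t\in\mathbb R$ and $v\in[v_0,1]$,
$$
E_{Q_{t,v}}\Pi_n\to P_v\psi(t),\qquad E_{Q_{t,v}}\Pi_n^0\to P_vf_r(t).
$$
Validity gives the first inequality in (3) for these $v$. The bound on the loss gives the second at every $t\ne0$, and at $t=0$ by continuity. Lemma S2(ii) also gives $G(h,r)\le P_1\psi(\pm h)$.

Replacing $\psi$ by its even part preserves all these inequalities. Now let $v_0\downarrow v_*$ and take another weak-* limit. The limit satisfies (3), so $G(h,r)\le B_\epsilon(h,r)$.

**Step 2 (Zero loss).** Let $\psi$ satisfy (3) with $\epsilon=0$, and fix $v\in(v_*,1)$. The function $g=P_v(\psi-f_r)$ is continuous and nonnegative, and
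$$
P_{1-v}g(0)=P_1\psi(0)-\alpha\le0 .
$$
Hence $g=0$, and $P_1\psi=P_1f_r$. The unadjusted test attains this value, which proves (a).

**Step 3 (The case $v_*=0$).** Let $\epsilon>0$ and let $\psi$ satisfy (3). As $v\downarrow0$, we have $P_v\psi\to\psi$ almost everywhere. Thus $\psi\ge(f_r-\epsilon)_+$ almost everywhere. It follows that $\psi-\psi_{\epsilon,r}$ is nonnegative on $|t|\le c$ and nonpositive on $|t|>c$.

Put $L(t)=e^{-h^2/2}\cosh(ht)$, which increases in $|t|$. Then
$$
P_1(\psi-\psi_{\epsilon,r})(h)=\int(\psi-\psi_{\epsilon,r})L\varphi\le L(c)\int(\psi-\psi_{\epsilon,r})\varphi\le0 .
$$
The function $\psi_{\epsilon,r}$ itself satisfies (3). Theorem 2 now proves (b).

**Step 4 (A lower bound for $v$).** It remains to approach the bound when $v_*>0$ and $\epsilon>0$. Define
$$
\hat v=\frac1{\hat\sigma^2_{\rm lasso}}\sum_{m\text{ coarse}}\pi_m(1-2e_m)\Big\{\frac{s^2_{m1}(\hat Y^*)}{e_m}-\frac{s^2_{m0}(\hat Y^*)}{1-e_m}\Big\}.
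$$
By Proposition 1,
$$
n^{-1}\sum_i\{x_i^\top(\hat\gamma-\gamma)\}^2\le C\|\hat\gamma-\gamma\|_1^2=o_p(1).
$$
So $\hat Y^*$ may be replaced by $Y^{*\rm obs}$. The resulting sample variances are unbiased for $S_{mz}^2=S_m^2\{Y^*(z)\}$ and independent across blocks. Each has variance at most $Cn_m^{-2}\sum_{i\text{ in block }m}Y_i^*(z)^4$. Hence $\hat v=N_n/\bar\sigma_n^2+o_p(1)$, where
$$
N_n=\sum_{m\text{ coarse}}\pi_m(1-2e_m)\Big\{\frac{S_{m1}^2}{e_m}-\frac{S_{m0}^2}{1-e_m}\Big\}.
$$
The inequality $2S_m\{Y^*(1),Y^*(0)\}\ge-S_{m1}^2-S_{m0}^2$ gives $N_n\le\sigma^2_{\rm lasso}$. Therefore $\hat v\le v_n+o_p(1)$ along every regular sequence.

On $\mathcal H(h,r)$, we have $\sum_m\pi_m|S_{m1}^2-S_{m0}^2|\to0$. Consequently,
$$
N_n=\sum_m\frac{\pi_m\kappa_mS_{m0}^2}{e_m(1-e_m)}+o(1),\qquad\bar\sigma_n^2=\sum_m\frac{\pi_mS_{m0}^2}{e_m(1-e_m)}+o(1).
$$
For $v'<v_*$, the blocks with $\kappa_m\le v'$ contain $o(n)$ units. They contribute $o(1)$ to these sums, by the fourth moment bound. Thus $\hat v\ge v_*-o_p(1)$ on $\mathcal H(h,r)$.

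**Step 5 (Attainment).** Let $\psi$ satisfy (3), and fix $\eta\in(0,1)$. The function
$$
(1-\eta)\psi+\eta(1-\epsilon/2)f_r
$$
satisfies both inequalities in (3) for $v\in[v_*,1]$, with slack at least $\eta\epsilon\alpha/2$.

Set this function equal to one outside a large interval. This does not increase the loss and increases the size arbitrarily little. Then approximate it in $L^1$ by an even continuous $\tilde\psi:\mathbb R\to[0,1]$ that also equals one outside a compact set. Since $v_*>0$, the approximation changes the functions $P_v(\cdot)$ uniformly little. We may thus keep half of the slack and ensure that $P_1\tilde\psi(h)\ge P_1\psi(h)-2\eta$.

The law $N(0,v)$ is continuous in total variation for $v>0$, and $f_{r'}\to f_r$ uniformly as $r'\to r$. Hence there is $\delta\in(0,v_*/2)$ such that
$$
P_v\tilde\psi(0)\le\alpha,\qquad P_v\tilde\psi\ge P_vf_{r'}-\epsilon,\qquad\text{whenever }v\in[v_*-\delta,1],\ |r'-r|\le\delta .
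$$

Choose a continuous weight $w(v',r')\in[0,1]$. Let it equal one when $v'\ge v_*$ and $r'=r$, and vanish unless $v'>v_*-\delta$ and $|r'-r|<\delta$. Use stratified randomization. With probability $w(\hat v,\hat r)$, reject with probability $\tilde\psi(T_n)$. Otherwise apply the unadjusted test.

Along subsequences, the weight converges to a constant. By Step 4, that constant is positive only if the displayed inequalities apply to the limiting parameters. Both component tests have power tending to one when the limiting effect size is infinite. The procedure is therefore valid, with loss at most $\epsilon$.

On $\mathcal H(h,r)$, the weight tends to one. So $G(h,r)\ge P_1\psi(h)-2\eta$, which completes the proof. $\square$

For Remark 3, take $v_0>\max(v_*,\underline v)$ in Step 1. The populations of Lemma S2 then belong to the restricted class. In Step 5, replace $\hat v$ by $\max(\hat v,\underline v)$.

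#### B.4 Proof of Corollary 1

The formula for $f_r(q)$ follows by substitution, and $a$ increases from $0$ to $1$ with $r$. Put $a^{-2}=e^y$, so that $y>0$. The derivative of $\bar\Phi(qa)+\bar\Phi(q/a)$ in $a$ is negative exactly when $y<q^2\sinh y$. This holds because $q\ge1$. The limits at $a=0$ and $a=1$ are $1/2$ and $\alpha$.

Suppose that $0<\epsilon<f_r(q)$. Then $\psi_{\epsilon,r}$ has size $\alpha$ and differs from $f_0$ on a set of positive measure. Since $L$ is strictly increasing in $|t|$,
$$
P_1(\psi_{\epsilon,r}-f_0)(h)=\int(\psi_{\epsilon,r}-f_0)\{L-L(q)\}\varphi<0 .
$$
By Theorem 3, no valid blocked procedure with loss at most $\epsilon$ matches the Lasso test. This proves the lower bound.

Letting $r\to0$ shows that the Lasso test has loss at least $1/2$. Conversely, $f_r-f_0\le f_r(q)<1/2$ pointwise for every $r>0$, so its loss is at most $1/2$. $\square$

#### B.5 Proof of Proposition 2

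For $\epsilon<f_r(0)$,
$$
\psi_{\epsilon,r}-f_r=-\epsilon+(1-f_r+\epsilon)I(|t|>c).
$$
Writing $g_\epsilon$ for the gain in power, we obtain
$$
\epsilon=2\int_c^\infty(1-f_r+\epsilon)\varphi,\qquad g_\epsilon+\epsilon=2\int_c^\infty(1-f_r+\epsilon)L\varphi .
$$
The first identity forces $c\to\infty$ as $\epsilon\to0$. It can be rewritten as
$$
\epsilon\{1-2\bar\Phi(c)\}=2\int_c^\infty(1-f_r)\varphi .
$$
Since $\log\{1-f_r(t)\}\sim-t^2/(2r^2)$, this gives $\log(1/\epsilon)\sim c^2/(2R^2)$.

The ratio $(g_\epsilon+\epsilon)/\epsilon$ is a weighted mean of the increasing function $L$ over $(c,\infty)$. Its weight relative to $\varphi$ is decreasing. By Chebyshev's covariance inequality, the ratio lies between $L(c)$ and $E\{L(W)\mid W>c\}$. Both have logarithm $hc+O(1)$, and the result follows. $\square$

#### B.6 Proof of Proposition 3

When $r=0$, the tests in both parts agree asymptotically with the one-sided unadjusted test, as in Section B.2. When $h=\pm\infty$, their rejection probabilities tend to one or zero, respectively. So let $r>0$ and let $h$ be finite.

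(a) Given $T=t$, the limiting rejection probability is
$$
\psi(t)=\{f_r^+(t)+f_r^+(-t)\}I(t>0).
$$
The function $\psi-f_r^+$ is odd and strictly positive on $t>0$. Hence $P_v(\psi-f_r^+)(h)$ vanishes at $h=0$ and is positive for $h>0$. Since $\psi$ is nondecreasing, for $h\le0$ we have
$$
P_v\psi(h)\le P_v\psi(0)=P_vf_r^+(0)\le\alpha .
$$

(b) As in Section B.2, the conditional rejection probability is
$$
\psi^+(t)=\max[\{f_r^+(t)-\epsilon\}_+,\,I(t>c)].
$$
It is nondecreasing and at least $f_r^+-\epsilon$. It vanishes on $t\le0$, because $f_r^+(0)<\alpha\le\epsilon$. Thus $P_v\psi^+(h)\le P_1\psi^+(0)=\alpha$ for $h\le0$. This gives validity and the bound on the loss.

For a competing procedure, repeat Step 1 of Section B.3 without taking even parts. We obtain $\psi$ with
$$
P_1\psi(0)\le\alpha,\qquad G(h,r)\le P_1\psi(h),\qquad P_v\psi(t)\ge P_vf_r^+(t)-\epsilon\quad(t>0,\ 0<v\le1).
$$
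Letting $v\downarrow0$ gives $\psi\ge(f_r^+-\epsilon)_+$ almost everywhere on $t>0$. The same inequality is trivial on $t\le0$. Step 3 of Section B.3, with $L(t)=e^{ht-h^2/2}$, now gives $P_1\psi(h)\le P_1\psi^+(h)$. $\square$
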